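# Nested block models for variable clustering in multivariate extremes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Extreme rainfall, wind and heat are recorded at many sites at once, and their maxima are modelled by a max-stable law. The dependence structure of such a law is encoded by its stable tail dependence function $L$ (see [22]). When the number $d$ of sites is large, a common first step is to group the sites into regions, by partitioning around medoids or by hierarchical clustering with the madogram ([1, 27]).

Boulin, Di Bernardino, Laloë and Toulemonde [3] gave this practice a population-level target. In their AI-block model the clusters are mutually independent. They show that the finest such partition is unique and can be recovered from extremal correlations. They also observe that their model is the simplest instance of the nested form

$$L(\mathbf z)=L^{(0)}\big(L^{(O_1)}(\mathbf z^{(O_1)}),\dots,L^{(O_K)}(\mathbf z^{(O_K)})\big),\tag{1}$$

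namely the one where $L^{(0)}$ is the sum. Neighbouring regions are seldom independent, so one would like to know which other models of the form (1) exist. The difficulty is that a composition of stable tail dependence functions is usually not a stable tail dependence function.

The classical examples come from positive stable mixing, as in the nested logistic model ([14, 19, 28]), which was used for clustering in [29]. Hofert, Huser and Prasad [17] take the validity of (1) as an assumption, and describe the wider problem of nesting Archimax copulas as largely open. Ressel showed that the higher-order monotonicity behind general composition rules holds only under independence [24], and that the usual parameter constraint is necessary when all the functions are logistic [25]. We know of no characterisation for general clusters.

In this work we solve the nesting problem for arbitrary max-stable clusters, without smoothness or parametric assumptions.

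* Equation (1) is an independence property. It holds if and only if the *ratios* within each cluster are independent of the variables outside it (Theorem 1). All clusterings of this kind are read off a single tree, whose first level is the partition of [3] when that partition is nontrivial (Theorem 2).
* Our main result is a dichotomy (Theorem 3). **A cluster is either independent of all other variables or has a common positive stable factor.** Conversely, clusters with such factors can always be linked. We find the smallest possible strength of the factor, up to absolute constants, in terms of the cluster size and the extremal correlation with the outside.
* We give a necessary and sufficient condition for (1) to define a max-stable law (Theorem 4). A Hüsler–Reiss cluster can be linked to other variables exactly when its precision matrix has no positive off-diagonal entry (Theorem 5). A max-linear cluster never can, unless it is comonotone.

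We also show that, under a separation condition, the tree is recovered from madograms with a sample size of order $\ln d$.

Bold letters denote vectors, and operations on them are componentwise. We write $[\![d]\!]=\{1,\dots,d\}$ and $\mathbf e_a$ for the unit vectors. The subvector $\mathbf z^{(B)}=(z_a)_{a\in B}$ is identified with its completion by zeros. The symbol $\xi_j$ denotes a gamma variable with shape $j$ and scale one, and $\partial_C=\prod_{a\in C}\partial/\partial z_a$.

Section 2 defines the model and proves it identifiable. Section 3 contains the dichotomy, Section 4 the exact nesting condition, and Section 5 the estimation procedure. Proofs are collected in the Appendix.

## 2 A model for variable clustering with dependent clusters

### 2.1 Extreme value theory

Let $\mathbf X=(X_1,\dots,X_d)$ be max-stable, standardised to unit Fréchet margins, and put $\mathbf Z=1/\mathbf X$. Then

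$$\mathbb P\{\mathbf Z>\mathbf z\}=e^{-L(\mathbf z)},\qquad L(\mathbf z)=\mathbb E\max_a z_aW_a,\qquad \mathbf z\in[0,\infty)^d,$$

where the *generator* $\mathbf W$ is nonnegative with unit means. Generators are not unique. However, by uniqueness of the spectral measure, $L$ determines $\mathbb E\phi(\mathbf W)$ for every nonnegative measurable $\phi$ that is homogeneous of order one ([22]). We abbreviate stable tail dependence function to stdf, and write $L^{(B)}$ for the stdf of $\mathbf X^{(B)}$. The norms $\|\cdot\|_p$, $1\le p\le\infty$, are the *logistic* stdfs.

Put $\Delta^a_hf(\mathbf z)=f(\mathbf z+h\mathbf e_a)-f(\mathbf z)$. We call $f$ *alternating* if

$$(-1)^{|I|-1}\Big(\prod_{a\in I}\Delta^a_{h_a}\Big)f(\mathbf z)\ge0\quad\text{for all } I\ne\emptyset,\ h_a>0,\ \mathbf z\ge\mathbf 0.\tag{2}$$

Suppose that $L$ is homogeneous of order one and $L(\mathbf e_a)=1$ for all $a$. Then $L$ is a stdf if and only if $e^{-L}$ is a survival function, and also if and only if $L$ is alternating ([23]).

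The extremal correlation is $\chi(a,b)=2-L(\mathbf e_a+\mathbf e_b)=\mathbb E\min(W_a,W_b)$. Two disjoint subvectors are independent exactly when all extremal correlations between them vanish. As in [3], $\bar O$ denotes the finest partition of $[\![d]\!]$ into mutually independent groups.

### 2.2 Nested block models

**Definition 1.** A nonempty set $B\subseteq[\![d]\!]$ is a *block* if its *shape* $\mathbf X^{(B)}/\max_{a\in B}X_a$ is independent of $\mathbf X^{(B^c)}$. The vector $\mathbf X$ follows a *nested block model* with partition $\{O_1,\dots,O_K\}$ if every $O_k$ is a block.

Singletons and $[\![d]\!]$ are the trivial blocks. Every AI-block model is a nested block model. The definition lets the magnitudes of extremes in different regions be dependent, but not their patterns within the regions.

**Theorem 1.** *Let $B\subsetneq[\![d]\!]$ and $b\in B$. The following statements are equivalent.*

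1. *$B$ is a block.*
2. *$L(\mathbf z)=L\big(L^{(B)}(\mathbf z^{(B)})\,\mathbf e_b+\mathbf z^{(B^c)}\big)$ for all $\mathbf z\geq\mathbf 0$.*
3. *For all $\mathbf z\in[0,\infty)^B$ with $L^{(B)}(\mathbf z)=1$, the vector $(\max_{a\in B}z_aX_a,\mathbf X^{(B^c)})$ has the law of $(X_b,\mathbf X^{(B^c)})$.*

Applying item 2 to each cluster in turn shows that nested block models are exactly the max-stable laws satisfying (1). The function $L^{(0)}$ is the stdf of any vector made of one representative per cluster. By item 3, these are the models in which a representative can stand for every weighted maximum of its cluster.

We turn to identifiability. Two sets *overlap* if they intersect and neither contains the other.

**Definition 2.** A block is *strong* if it overlaps no block. Ordered by inclusion, the strong blocks form a tree with root $[\![d]\!]$ and the singletons as leaves. We call it the *cluster tree* of $\mathbf X$.

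**Theorem 2.** *Let $\mathbf X$ be any max-stable vector.*

1. *If a node $O$ has children $O_1,\dots,O_K$, then $L^{(O)}=L_O(L^{(O_1)},\dots,L^{(O_K)})$ for a unique stdf $L_O$.*
2. *A block that is not a node is a union of children of a node $O$ for which $L_O$ is logistic. At such a node, every union of children is a block.*
3. *If $\bar O$ has at least two classes, they are the children of the root.*

Given Theorem 1, this is a max-stable counterpart of Gorman's utility tree [16] and of the decomposition of partitive families [10]. The logistic form comes from Bohnenblust's argument [2]. We include a full proof because a stdf need not be strictly increasing.

## 3 The stable index

**Definition 3.** The *stable index* of a stdf $m$ is

$$p(m)=\sup\{p\ge1: m^p\text{ is alternating}\}\in[1,\infty].$$

Every finite $p\in[1,p(m)]$ belongs to this set, by Lemma 3. For such $p$, the function $m_p(\mathbf z)=m(\mathbf z^{1/p})^p$ is a stdf. A vector with stdf $m$ then has the law of

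$$(S\,\mathbf Y)^{1/p},\qquad \mathbb Ee^{-uS}=e^{-u^{1/p}},\tag{3}$$

where $\mathbf Y$ is max-stable with stdf $m_p$ and independent of the scalar $S$. Conversely, a representation (3) with a max-stable $\mathbf Y$ makes $m^p$ alternating. So $p(m)>1$ means that the components share a nondegenerate positive stable factor.

A single variable has index $\infty$. In dimension at least two, $m(\mathbf e_a+\mathbf e_b)^p\le2$ whenever $m^p$ is alternating, and it follows that $\|\cdot\|_p$ has index $p$.

**Theorem 3.**

1. *Let $B$ be a block of size $q\ge2$. Either $\mathbf X^{(B)}$ is independent of $\mathbf X^{(B^c)}$, or $p(L^{(B)})>1$. More precisely, if $\chi=\chi(b,c)>0$ for some $b\in B$ and $c\notin B$, then*
$$p(L^{(B)})\ge1+\frac{\chi}{72\ln(q/\chi)}.\tag{4}$$
2. *Let $m_1,\dots,m_K$ be stdfs with indices larger than one, and fix a graph on $[\![K]\!]$. There is a nested block model with $L^{(O_k)}=m_k$ in which two clusters are dependent exactly when they are adjacent.*
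3. *The bound (4) is sharp up to the constant. For all $q\ge2$ and $0<\chi\le1/16$, some max-stable vector of dimension $q+1$ has the block $B=[\![q]\!]$ and satisfies*
$$\chi(1,q+1)\ge\chi,\qquad p(L^{(B)})\le1+\frac{22\,\chi}{\ln(q/\chi)}.$$

Items 1 and 2 immediately settle when one can go beyond the model of [3].

**Corollary 1.** *Given stdfs $m_1,\dots,m_K$, the AI-block model is the only nested block model with these clusters if and only if at most one $m_k$ has index larger than one.*

**Remark 1.** A block that is not a union of classes of $\bar O$ has the form (3) with $p>1$. It therefore has the strictly positive generator $\mathbf Y^{1/p}/\Gamma(1-1/p)$. Dependence between all its components, which is an assumption on the clusters in [3], holds automatically for such a block.

**Remark 2.** Let $m$ be max-linear, that is, piecewise linear, and not comonotone. Some bivariate margin equals $\alpha x+\beta y$ on an open cone, with $\alpha,\beta>0$. The mixed derivative of $(\alpha x+\beta y)^p$ is positive for $p>1$, so $p(m)=1$. For such a group, independence of the ratios from the other variables forces independence of the whole group. A collapse in a similar spirit is known for conditional independence [21].

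A moment condition on the link gives a bound that does not involve the cluster size.

**Proposition 1.** *Let $B$ be a block, $b\in B$, $c\notin B$ and $p>1$. If $0<\mathbb E[W_b^pW_c^{1-p};W_c>0]<\infty$, then $p(L^{(B)})\ge p$.*

For $1<p<\infty$, the stdf $\|\cdot\|_p$ has a generator with independent Fréchet components, for which this moment is finite at every order below $p$. Hence, for $K\ge2$, the function $\|(m_1,\dots,m_K)\|_p$ is a stdf if and only if $p\le\min_kp(m_k)$. For logistic $m_k$ this is the result of [25].

For a lognormal generator the moment is finite at every order, so a nondegenerate Hüsler–Reiss law has only trivial blocks. The Hüsler–Reiss block and hierarchical models of [6, 17] are thus of a different nature from (1).

## 4 The exact nesting condition

Let $m$ be a stdf in $q$ variables. Write the corresponding vector $\mathbf Z$ as the componentwise minimum of a Poisson process on $(0,\infty]^q\setminus\{\boldsymbol\infty\}$, whose intensity $\mu$ satisfies $\mu\{\boldsymbol\zeta:\boldsymbol\zeta\not>\mathbf z\}=m(\mathbf z)$. We think of the points as storms.

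Let $N$ be the number of storms that attain at least one coordinate of the minimum. It is the size of the hitting scenario of [12], and $\{N=1\}$ is the concurrence event of [13]. Put

$$T=m(\mathbf Z),\qquad\boldsymbol\Omega=\mathbf Z/T,\qquad\pi_j(\boldsymbol\omega)=\mathbb P\{N=j\mid\boldsymbol\Omega=\boldsymbol\omega\}.$$

**Lemma 1.** *Given $(N,\boldsymbol\Omega)$, the variable $T$ is gamma with shape $N$ and scale one.*

In two dimensions, the resulting mixture for $T$ goes back to [15], and to [7] for Archimax copulas.

Let $\Pi(m)$ be the support of the law of the random probability vector $\boldsymbol\pi(\boldsymbol\Omega)$. To each probability vector $\boldsymbol\pi$ we attach the operator

$$\mathcal D_{\boldsymbol\pi}=\sum_{j=1}^q\pi_j\,\frac{(-t)^j}{(j-1)!}\,\frac{\partial^j}{\partial t^j}.$$

We write $\mathcal D^{(k)}_{\boldsymbol\pi}$ when it acts on the variable $t_k$.

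**Theorem 4.** *Let $m_1,\dots,m_K$ be arbitrary stdfs. Let $\Psi:[0,\infty)^K\to[0,1]$ be continuous and vanish at infinity, with $\Psi(\mathbf 0)=1$. Then $\Psi(m_1(\mathbf z^{(O_1)}),\dots,m_K(\mathbf z^{(O_K)}))$ is a survival function if and only if*

$$\mathcal D^{(1)}_{\boldsymbol\pi^1}\cdots\mathcal D^{(K)}_{\boldsymbol\pi^K}\Psi\ge0\quad\text{for all }\boldsymbol\pi^1\in\Pi(m_1),\dots,\boldsymbol\pi^K\in\Pi(m_K),\tag{5}$$

*in the sense of distributions on $(0,\infty)^K$. In particular, for a stdf $L^{(0)}$, the function $L^{(0)}(m_1,\dots,m_K)$ is a stdf if and only if $\Psi=e^{-L^{(0)}}$ satisfies (5).*

A cluster therefore enters the nesting problem only through the compact set $\Pi(m_k)$. The inner functions being arbitrary, the theorem applies node by node to trees of any depth.

**Remark 3.** For $K=1$, Theorem 4 characterises the generators that form an Archimax copula with a given $m$. The known sufficient condition is $q$-monotonicity [8]. When $m$ is the sum, $N=q$ and (5) becomes the criterion of [20].

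**Corollary 2.** *We have $p(m)>1$ if and only if $\operatorname{ess\,inf}\mathbb P\{N=1\mid\boldsymbol\Omega\}>0$.*

In words, a cluster can be linked to other variables exactly when every observed shape has a probability bounded away from zero of coming from a single storm.

This can be decided for standard models. Suppose that the exponent measure of $\ln\mathbf X$ is carried by $\mathbb R^q$ and has a positive continuous density $\lambda$. For a nondegenerate Hüsler–Reiss law,

$$\lambda(\mathbf y)\propto\exp\big(-\tfrac12\mathbf y^\top\Theta\mathbf y-\mathbf r^\top\mathbf y\big),$$

where $\mathbf r\in\mathbb R^q$ and the precision matrix $\Theta$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

**Theorem 5.**

1. *If $\lambda(\mathbf u)\lambda(\mathbf v)\le\lambda(\mathbf u\vee\mathbf v)\lambda(\mathbf u\wedge\mathbf v)$ for all $\mathbf u,\mathbf v$, then $p(m)>1$.*
2. *A nondegenerate Hüsler–Reiss stdf has $p(m)>1$ if and only if $\Theta_{ab}\le0$ for all $a\ne b$.*

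The condition in item 2 is the extremal total positivity of Röttger, Engelke and Zwiernik [26]. It always holds for $q=2$, and for $q=3$ it is the triangle inequality for the variogram. For example, three collinear sites of a Brown–Resnick field with variogram $|h|^\beta$, $0<\beta<2$, can form a dependent cluster in a nested block model if and only if $\beta\le1$.

## 5 Consistent estimation of the cluster tree

Agglomerative clustering can fail in a nested block model even with infinitely many observations.

**Example.** Let $U,U'$ be independent and uniform on $(0,1)$, and take

$$\mathbf W=\tfrac12\big(U^{-1/2},(1-U)^{-1/2},U'^{-1/2},(1-U')^{-1/2}\big).$$

Then $\max(z_1W_1,z_2W_2)$ has the law of $(z_1^2+z_2^2)^{1/2}W_1$, so $\{1,2\}$ and $\{3,4\}$ are blocks. The extremal correlation is $2-\sqrt2\approx0.59$ within a block and $2/3$ between blocks. Merging the closest pair first is therefore wrong.

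By Theorem 1, the members of a block have equal extremal correlations with each outside variable. We accordingly compare rows of the matrix $\chi$, as is done for covariances in [4].

**Assumption S($\eta$).** If a nonempty set $B$ is not a block, there are $a,b\in B$ and $c\notin B$ such that $|\chi(a,c)-\chi(b,c)|>\eta$.

This holds in the example for any $\eta<\sqrt2-4/3$. Some such assumption is needed by any pairwise method. Indeed, for $q\ge3$ the proof of Theorem 3 constructs a non-logistic law whose bivariate margins all equal $\|\cdot\|_2$.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, with empirical marginal distribution functions $\hat G_a$. We use the madogram estimator of [11], truncated to its natural range:

$$\hat\nu(a,b)=\min\Big\{\frac16,\ \frac1{2n}\sum_{i=1}^n|\hat G_a(X_{i,a})-\hat G_b(X_{i,b})|\Big\},\qquad\hat\chi=3-\frac2{1-2\hat\nu}.$$

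It depends only on ranks, so the margins need not be known.

**Algorithm 1** (input: $\hat\chi$ and a threshold $\alpha$)

1. For each pair $a\ne b$, start from $B=\{a,b\}$. While some $c\notin B$ satisfies $\max_{i\in B}\hat\chi(i,c)-\min_{i\in B}\hat\chi(i,c)>\alpha$, add $c$ to $B$. Call the result $\hat B(a,b)$.
2. Let $\hat O(a,b)$ be the union of $\hat B(a,b)$ and all the sets $\hat B(b,c)$ that overlap it.
3. Return the sets $\hat O(a,b)$ together with the singletons.

Given $\hat\chi$, the algorithm takes $O(d^4)$ operations.

**Proposition 2.** *Let $\gamma>0$ and $\alpha=27\sqrt{(1+\gamma)\ln(d)/n}$. Under Assumption S($2\alpha$), Algorithm 1 returns the cluster tree with probability at least $1-2d^{-2\gamma}$.*

The whole tree is thus recovered at the scale $\sqrt{\ln(d)/n}$ obtained in [3] for independent clusters. We do not claim that this scale is optimal.

## A Proofs of main results

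### A.1 Proofs for Section 2

For Theorem 1, one direction uses a symmetrisation familiar from the theory of $\alpha$-symmetric laws (compare [5]). The other turns the mean of a log-ratio into a Laplace transform.

**Proof of Theorem 1.** Write $m=L^{(B)}$. Items 2 and 3 are equivalent, as one sees by comparing distribution functions.

*Item 2 implies item 1.* Fix $\mathbf w\in[0,\infty)^{B^c}$. Let $\mathbf Y$ have the law of $\mathbf Z^{(B)}$ given $\mathbf Z^{(B^c)}>\mathbf w$. By item 2, its survival function is $\psi(m(\mathbf z))$, where $\psi$ is the survival function of $Y_b$. Let $\mathbf Y'$ be independent of $\mathbf Y$, with the unconditional law of $\mathbf Z^{(B)}$. By homogeneity of $m$,

$$\mathbb P\{Y'_b\mathbf Y>\mathbf z\}=\mathbb P\{Y_bY_b'>m(\mathbf z)\}=\mathbb P\{Y_b\mathbf Y'>\mathbf z\}.$$

Multiplication by a positive scalar leaves ratios unchanged, so the ratios of $\mathbf Y$ and of $\mathbf Y'$ have the same joint law. The shape of $\mathbf X^{(B)}$ is therefore independent of each event $\{\mathbf Z^{(B^c)}>\mathbf w\}$. These events are stable under intersection and generate $\sigma(\mathbf X^{(B^c)})$, which gives item 1.

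*Item 1 implies item 2.* Fix $\mathbf z\in[0,\infty)^B$ with $m(\mathbf z)=1$ and a nonzero $\mathbf w\in[0,\infty)^{B^c}$. We must show that $f_1(t)=L(t\mathbf z+\mathbf w)$ and $f_2(t)=L(t\mathbf e_b+\mathbf w)$ coincide.

The variables $U_1=\min_{a\in B}Z_a/z_a$ and $U_2=Z_b$ are standard exponential, so

$$\ln(U_1/U_2)=\int_0^\infty(\mathbb 1_{\{U_1>t\}}-\mathbb 1_{\{U_2>t\}})\,\frac{dt}t$$

is integrable with mean zero. It is a function of the shape. Multiply it by $\mathbb 1_{\{\mathbf Z^{(B^c)}>s\mathbf w\}}$, take expectations and replace $t$ by $st$. This gives

$$\int_0^\infty\big(e^{-sf_1(t)}-e^{-sf_2(t)}\big)\frac{dt}t=0,\qquad s>0.$$

Put $y_0=L(\mathbf w)$. Each $f_i$ is convex and satisfies $\max(t,y_0)\le f_i(t)\le t+y_0$. For $y>y_0$, the equation $f_i(t)=y$ thus has a unique solution $t_i(y)\in[y-y_0,y]$, which is continuous in $y$. Since $e^{-sf_i(t)}=\int_{y_0}^\infty se^{-sy}\mathbb 1_{\{t\le t_i(y)\}}dy$, we obtain

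$$\int_{y_0}^\infty e^{-sy}\ln\frac{t_1(y)}{t_2(y)}\,dy=0,\qquad s>0.$$

Fubini's theorem applies because the logarithm is at most $\ln(y/(y-y_0))$ in absolute value. Uniqueness of Laplace transforms gives $t_1=t_2$, hence $f_1=f_2$. □

We refer to item 2 as *moving $B$ to $b$*. It gives two facts at once. If a block $B$ meets a set $C$, then $B\cap C$ is a block of $L^{(C)}$. If $B$ is a block, then every block of $L^{(B)}$ is a block of $L$. The remaining ingredient for Theorem 2 is the following lemma, proved in Appendix B.

**Lemma 2.** *If the blocks $A$ and $B$ overlap, then $A\cap B$, $A\cup B$, $A\setminus B$ and $B\setminus A$ are blocks. Moreover, $L^{(A\cup B)}=\|(L^{(A\setminus B)},L^{(A\cap B)},L^{(B\setminus A)})\|_p$ for some $p\in[1,\infty]$.*

**Proof of Theorem 2.** For item 1, move each child to a representative. Then $L_O$ is, necessarily, the stdf of the representatives. A set $J\subseteq[\![K]\!]$ is a block of $L_O$ if and only if $\bigcup_{k\in J}O_k$ is a block of $L$.

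For item 2, take a block that is not strong, and let $O$ be the smallest node containing it. The block neither overlaps a child of $O$ nor lies inside one. It is therefore a union of children, and defines a nontrivial block of $L_O$.

Every nontrivial block of $L_O$ overlaps another block of $L_O$. Indeed, the corresponding union of children is not strong. A block overlapping it lies in $O$, because $O$ is strong, and is again a union of children.

We now work with the blocks of $L_O$. Let $A$ be a minimal nontrivial block. Lemma 2 splits $A$ into two smaller blocks, which must be singletons, and gives $L_O^{(A)}=\|\cdot\|_p$. Let $M\supseteq A$ be a maximal block with $L_O^{(M)}=\|\cdot\|_p$, and suppose $M\ne[\![K]\!]$.

Call a block $R$ disjoint from $M$ *good* if $M\cup R$ is a block with stdf $\|(\mathbf z^{(M)},L_O^{(R)})\|_p$. Some block $B$ overlaps $M$, and $B\setminus M$ is good by Lemma 2. The exponent given by the lemma is $p$, as one sees on a pair of indices taken from $M\setminus B$ and $M\cap B$.

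Take a minimal good $R$. If $|R|\ge2$, some block $C$ overlaps $R$, and Lemma 2 gives two cases.

* If $C$ meets $M$, then $M\cup(C\cap(M\cup R))=M\cup(R\cap C)$ is a block, so $R\cap C$ is good.
* Otherwise $C$ overlaps $M\cup R$. Then $(M\cup R)\setminus C=M\cup(R\setminus C)$ is a block, so $R\setminus C$ is good.

Both cases contradict minimality. Hence $|R|=1$, which contradicts the maximality of $M$. So $L_O$ is logistic, and every nonempty subset is a block of a logistic stdf.

For item 3, every union of classes of $\bar O$ is a block. Suppose a block $B$ overlaps a class $A$. Since $B\setminus A$ is independent of $A$, Lemma 2 holds with $p=1$. Then $A$ splits into two independent parts, which is impossible. So the classes are strong. A strong block strictly between a class and $[\![d]\!]$ would be a union of classes, and would overlap another such union. □

### A.2 Proofs for Section 3

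To prove the dichotomy we randomise the weight of one outside variable. This produces a function $g$ such that $g\circ m$ is alternating, although the derivatives of $g$ of order two and more have the opposite signs to those required in the composition lemma below. The surplus then absorbs the derivatives of $t^p$. Part (a) of the lemma is a form of a known composition rule (see [23, 24]).

**Lemma 3.** *Let $m$ be a stdf in $q$ variables.*

*(a) Let $f$ be alternating in $q$ variables, with values in an interval $J$ on a box $R$. Let $h\in C^q(J)$ satisfy $(-1)^{j-1}h^{(j)}\ge0$ for $1\le j\le q$. Then $h\circ f$ satisfies (2) within $R$.*

*(b) If, for some $\delta>0$, the function $m^p$ satisfies (2) within every box on which $1\le m\le1+\delta$, then $m^p$ is alternating.*

*(c) The set of $p\ge1$ for which $m^p$ is alternating is a closed interval containing $1$.*

**Proof of Theorem 3, item 1.** Write $m=L^{(B)}$ and $(W,V)=(W_b,W_c)$. For each $s\ge0$, Theorem 1 gives

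$$L(\mathbf z+s\mathbf e_c)-s=\mathbb E\big(m(\mathbf z)W-sV\big)_+,\qquad\mathbf z\in[0,\infty)^B,$$

and the left side is alternating in $\mathbf z$.

Let $A$ have density $1/(\ell a)$ on $[\chi/16,16q/\chi]$, where $\ell=\ln(256q/\chi^2)$. Take $A$, $\xi_1$ and $(W,V)$ independent, and average over $s=\xi_1/A$. We use the identity $\mathbb E(x-\xi_1v)_+=x-v(1-e^{-x/v})$ for $v>0$. With $R=W/V$, we find that $g\circ m$ is alternating, where

$$g(t)=t-\Phi(t),\qquad\Phi(t)=\mathbb E\Big[\frac VA\big(1-e^{-tAR}\big);V>0\Big].$$

The function $\Phi$ is nondecreasing. It is smooth on $(0,\infty)$, since $V/A$ is integrable and $y\mapsto y^je^{-ty}$ is bounded, locally uniformly in $t>0$. For $2\le j\le q$, integration over $A$ gives

$$(-1)^{j-1}\Phi^{(j)}(1)=\mathbb E\big[W(AR)^{j-1}e^{-AR};V>0\big]=\frac1\ell\,\mathbb E\Big[W\int_{\chi R/16}^{16qR/\chi}y^{j-2}e^{-y}\,dy;\ V>0\Big].$$

Let $\mathcal E=\{V>0,\ \chi/4\le R\le4/\chi\}$. Outside $\mathcal E$ we have $\min(W,V)\le\chi(W+V)/4$. Therefore

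$$\mathbb E[W;\mathcal E]\ge\mathbb E[\min(W,V);\mathcal E]\ge\chi/2.$$

On $\mathcal E$, the range of integration contains $[1/4,4q]$. Both $\mathbb P\{\xi_{j-1}<1/4\}$ and $\mathbb P\{\xi_{j-1}>4q\}$ are less than $1/4$, so the integral exceeds $(j-2)!/2$. Hence

$$(-1)^{j-1}\Phi^{(j)}(1)>\frac{\chi\,(j-2)!}{4\ell},\qquad 2\le j\le q.\tag{6}$$

Set $\varepsilon=\chi/(8\ell)<1$, $p=1+\varepsilon$ and $h(t)=t^p-g(t)=t^p-t+\Phi(t)$. Then $h'(1)\geq\varepsilon>0$. For $j\ge2$, the $j$th derivative of $t^p$ at $1$ has absolute value at most $2\varepsilon(j-2)!$, which is the right side of (6). By continuity, there is $\delta>0$ such that $(-1)^{j-1}h^{(j)}>0$ on $[1,1+\delta]$ for $1\le j\le q$.

By Lemma 3(a), the function $m^p=g\circ m+h\circ m$ satisfies (2) within every box on which $1\le m\le1+\delta$. By Lemma 3(b), it is alternating. Finally, $q\ge2$ and $\chi\le 1$ give $\ell\le9\ln(q/\chi)$, and (4) follows. □

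The converse multiplies independent groups by dependent scalars, a device also used in [9, 17].

**Proof of Theorem 3, item 2.** Choose finite $p_k\in(1,p(m_k)]$ and independent max-stable vectors $\mathbf Y^{(k)}$ with stdfs $(m_k)_{p_k}$. Independently, pick a vertex or an edge of the graph uniformly at random. Let $U_k$ be the indicator that it contains $k$, divided by its mean. Define

$$\mathbf W^{(O_k)}=U_k\,(\mathbf Y^{(k)})^{1/p_k}/\Gamma(1-1/p_k).$$

The variable $\max_az_a(Y_a^{(k)})^{1/p_k}$ has the law of $m_k(\mathbf z)\,\xi_1^{-1/p_k}$. So $\mathbf W$ generates a stdf of the form (1) with $L^{(O_k)}=m_k$. For $a\in O_k$ and $b\in O_l$ with $k\ne l$, we have $\chi(a,b)>0$ exactly when $\mathbb P\{U_kU_l>0\}>0$. □

Sharpness needs two examples, one for each term of $\ln(q/\chi)=\ln(1/\chi)+\ln q$.

**Proof of Theorem 3, item 3.** It suffices to reach the two bounds $1+11\chi/\ln(1/\chi)$ and $1+11\chi/\ln q$ separately. In both examples $W_{q+1}=1$.

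*First example.* Let $\varepsilon=8\chi/\ln(1/\chi)$, so that $\varepsilon\le\sqrt\chi\le1/4$, and let $p=1/(1-\varepsilon)$. Take $W_1,\dots,W_q$ to be independent copies of $\xi_1^{-1/p}/\Gamma(\varepsilon)$. Then $[\![q]\!]$ is a block with stdf $\|\cdot\|_p$, and $p-1\le4\varepsilon/3\le11\chi/\ln(1/\chi)$. Since $\Gamma(\varepsilon)\le1/\varepsilon$ and $\varepsilon^\varepsilon\ge e^{-1/e}$,

$$\mathbb E\min(W_1,1)\ge e^{-1}\int_\varepsilon^1\varepsilon x^{\varepsilon-1}dx\ge\tfrac14\,\varepsilon\ln(1/\varepsilon)\ge\chi.$$

*Second example.* We perturb $m_0=\|\cdot\|_2$ by a fast oscillation. For a smooth function $\psi(t)=f(u)$, with $u=t^2$, put

$$\mathcal A\psi=\frac{2(-u)^qf^{(q)}(u)}{(q-1)!},\qquad\mathcal B\psi=-t\psi'(t)=-2uf'(u).$$

Direct differentiation gives $(-1)^q\partial_{[\![q]\!]}\psi(m_0)=J\cdot(\mathcal A\psi)(m_0)$, where $J(\mathbf z)=2^{q-1}(q-1)!\,z_1\cdots z_q/\|\mathbf z\|_2^{2q}$.

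For a general smooth positive $m$, Faà di Bruno's formula gives

$$(-1)^q\partial_{[\![q]\!]}\psi(m)=\sum_{j=1}^qb_j\,(-m)^j\psi^{(j)}(m),\qquad b_j=\frac{(-1)^{q-j}}{m^j}\sum_{|\tau|=j}\prod_{C\in\tau}\partial_Cm,$$

where $\tau$ runs over the partitions of $[\![q]\!]$. Only $b_1$ involves a derivative of order $q$.

Let $\beta$ be a Beta$(1,q-1)$ variable and $\rho=\mathbb E\beta^{-1/2}$. Jensen's inequality gives $\rho\ge\sqrt q$. Set

$$\kappa=(1-3\chi)/\rho,\qquad\kappa'=(1-4\chi)/\rho,\qquad\vartheta(\mathbf z)=\ln(z_1\cdots z_{q-1}/z_q^{q-1}).$$

Let $\sigma$ be a smooth function with values in $[0,1]$, homogeneous of order zero, with $\sigma(\mathbf 1)=1$. We require its support to meet the unit sphere in a compact subset of the open orthant. For large $M$ define

$$m_M=m_0+(-1)^q\kappa'\,\frac{\sigma Jm_0}{\prod_a\partial_a\vartheta}\,\operatorname{Re}\frac{e^{iM\vartheta}}{(iM)^q}.$$

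This function is homogeneous of order one and equals $m_0$ on the boundary of the orthant. On the unit sphere, the derivatives of $m_M-m_0$ of order below $q$ are $O(1/M)$, while

$$\partial_{[\![q]\!]}(m_M-m_0)=(-1)^q\kappa'\sigma Jm_0\cos(M\vartheta)+O(1/M).$$

The functions $b_j$ and $J$ are homogeneous of order $-q$, and on the sphere $J$ is bounded below on the support of $\sigma$. Consequently, with $t=m_M(\mathbf z)$,

$$(-1)^q\partial_{[\![q]\!]}\psi(m_M)=J\Big[\mathcal A\psi-\kappa'\sigma\cos(M\vartheta)\,\mathcal B\psi+\sum_{j=1}^qe_j(\mathbf z)\,t^j\psi^{(j)}\Big](t).\tag{7}$$

Here the $e_j$ do not depend on $\psi$, and $\sup|e_j|=O(1/M)$.

We first build the link. Let $G$ be geometric, with $\mathbb P\{G=k\}=(1-\kappa)\kappa^k$ for $k\ge0$, and let $H$ be a product of $G$ independent copies of $\beta$. Take $f(u)=\mathbb Ee^{-u/H}$, so that $\psi$ is the survival function of $T_0=(\xi_1H)^{1/2}$. All factors in these products are independent.

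Then $\mathcal A\psi/(2u)$ is the density of $\xi_qH$. Likewise $\mathcal B\psi/(2u)$ is the density of $\xi_1H$, which has the law of $\xi_q\beta H$. Since $\operatorname{Law}(H)=(1-\kappa)\delta_1+\kappa\operatorname{Law}(\beta H)$, we get $\mathcal A\psi\ge\kappa\mathcal B\psi\ge0$.

With $v=u/H$, there are constants $C,C'$ such that, for $1\le j\le q$,

$$|t^j\psi^{(j)}(t)|\le C\,\mathbb E[(v+v^q)e^{-v}]\le C'\mathcal A\psi(t).$$

The bracket in (7) is thus at least $(1-\kappa'/\kappa-O(1/M))\mathcal A\psi$. For large $M$ it is nonnegative, and $\psi\circ m_M$ is the survival function of a positive vector $\mathbf Y$.

The variable $\max_az_a/Y_a$ has the law of $m_M(\mathbf z)/T_0$. Put

$$c_0=\mathbb E[1/T_0]=\Gamma(\tfrac12)\,\frac{1-\kappa}{3\chi}>1,\qquad W_a=\frac1{c_0Y_a}\quad(a\le q).$$

For this generator, $[\![q]\!]$ is a block with stdf $m_M$. Considering the event $\{G=0,\xi_1\le1\}$, on which $T_0\le1$, we find

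$$\mathbb E\min(W_1,1)\ge(1-\kappa)(1-e^{-1})/c_0\ge\chi.$$

It remains to bound the index. Let $p=1+11\chi/\ln q$, which is less than $2$, and apply (7) to $\psi(t)=-t^p$. Then $\mathcal B\psi=pt^p$, and Jensen's inequality gives

$$\frac{\mathcal A\psi}{pt^p}=\frac{\Gamma(q-p/2)}{\Gamma(q)\Gamma(1-p/2)}=\frac1{\mathbb E\beta^{-p/2}}\le\rho^{-p}\le\frac{e^{-11\chi/2}}\rho<\kappa'.$$

At $\mathbf z=\mathbf 1$ we have $\sigma\cos(M\vartheta)=1$, so (7) is negative there for large $M$. Hence $m_M^p$ is not alternating, and $p(m_M)<p$. □

**Proof of Proposition 1.** Write $m=L^{(B)}$ and $M_{\mathbf z}=\max_{a\in B}z_aW_a$ for $\mathbf z\neq\mathbf 0$. By Theorem 1, the pairs $(M_{\mathbf z}/m(\mathbf z),W_c)$ and $(W_b,W_c)$ generate the same stdf. The function $w^pv^{1-p}\mathbb 1_{\{v>0\}}$ is homogeneous of order one, so

$$m(\mathbf z)^p\,\mathbb E[W_b^pW_c^{1-p};W_c>0]=\mathbb E\big[\max_{a\in B}z_a^pW_a^pW_c^{1-p};W_c>0\big].$$

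The right side is alternating in $\mathbf z$. □

### A.3 Proofs for Section 4

We compute the mixed derivative of the composition for exponential $\Psi$, which corresponds to an AI-block model, and then extend the formula by linearity.

**Proof of Theorem 4.** Let $F$ be the composition and $d$ its number of variables. It is continuous, vanishes at infinity and satisfies $F(\mathbf 0)=1$. So it is a survival function if and only if $(-1)^d\partial_{[\![d]\!]}F\ge0$ as a distribution on $(0,\infty)^d$.

Let $Q_k$ be the law of $\boldsymbol\Omega$ for $m_k$. We claim that for every $\Psi$ smooth on $(0,\infty)^K$ and every $\phi\in C_c^\infty((0,\infty)^d)$,

$$\int F\,\partial_{[\![d]\!]}\phi\,d\mathbf z=\int\phi(t_1\boldsymbol\omega_1,\dots,t_K\boldsymbol\omega_K)\,\Big(\prod_k\mathcal D^{(k)}_{\boldsymbol\pi^k(\boldsymbol\omega_k)}\Big)\Psi(\mathbf t)\prod_k\frac{dt_k}{t_k}\,Q_k(d\boldsymbol\omega_k).\tag{8}$$

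Take first $\Psi(\mathbf t)=\exp(-\sum_ks_kt_k)$ with all $s_k>0$. Then $F$ is the survival function of $(\mathbf Z^{(k)}/s_k)_k$, where the $\mathbf Z^{(k)}$ are independent with survival functions $e^{-m_k}$. The left side of (8) is the expectation of $\phi$ at this vector. By Lemma 1, so is the right side.

For fixed $\phi$, both sides are linear in $\Psi$ and continuous for the $C^d$ norm on some compact box of $(0,\infty)^K$. The exponentials with positive integer $s_k$ span a dense subspace for this norm, by Weierstrass' theorem in the variables $e^{-t_k}$. This proves (8).

For smooth $\Psi$, it follows that $(-1)^d\partial_{[\![d]\!]}F\ge0$ if and only if the density in (8) is nonnegative almost everywhere. That density is continuous in $(\mathbf t,\boldsymbol\pi^1,\dots,\boldsymbol\pi^K)$. By the definition of $\Pi(m_k)$ as a support, its nonnegativity is equivalent to (5).

For general $\Psi$, put $\Psi_\delta(\mathbf t)=\mathbb E\Psi(A_1t_1,\dots,A_Kt_K)$, where $\mathbf A$ has a smooth density supported in $[1-\delta,1+\delta]^K$. Then $\Psi_\delta$ is smooth on $(0,\infty)^K$ and tends to $\Psi$ locally uniformly as $\delta\to0$.

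Each of the two positivity conditions passes from $\Psi$ to $\Psi_\delta$. For the mixed derivative this follows from the homogeneity of the $m_k$. For (5) it holds because $\mathcal D_{\boldsymbol\pi}$ commutes with dilations. Each condition also passes to the limit $\delta\to0$. They are therefore equivalent for $\Psi$. □

**Proof of Corollary 2.** The function $m^p$ is alternating if and only if $e^{-m^p}$ is a survival function. By Theorem 4, this means $\mathcal D_{\boldsymbol\pi}e^{-t^p}\ge0$ for all $\boldsymbol\pi\in\Pi(m)$.

Write $(-t)^j\partial_t^je^{-t^p}=e^{-u}P_j(u)$ with $u=t^p$. The polynomial $P_j$ has degree $j$ and no constant term. Its coefficients are polynomials in $p$, and it equals $u^j$ when $p=1$. We have $P_1(u)=pu$, and for $j\ge2$ the linear coefficient of $P_j$ is $p(1-p)(2-p)\cdots(j-1-p)$.

Suppose $p(m)>1$, and take $1<p<\min(2,p(m))$. The linear coefficients with $j\ge2$ are strictly negative. Letting $u\to0$ gives $\pi_1\ge c(1-\pi_1)$ on $\Pi(m)$, with $c=c(p,q)>0$.

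Conversely, there is $C=C(q)$ such that $|P_j(u)-u^j|\le C(p-1)(u+u^j)$ for $1\le p\le2$, $j\le q$ and $u>0$. If $C(p-1)\le1$, then $P_j(u)\ge-C(p-1)u$, and so

$$\mathcal D_{\boldsymbol\pi}e^{-t^p}\ge ue^{-u}\big(\pi_1-C(p-1)\big).$$

When $\pi_1$ is bounded away from zero on $\Pi(m)$, this is nonnegative for some $p>1$. □

The next proof uses the four functions theorem [18, Theorem 2.1]. Consider a $\sigma$-finite product measure on a product of real intervals, and nonnegative functions satisfying $f_1(\mathbf u)f_2(\mathbf v)\le f_3(\mathbf u\vee\mathbf v)f_4(\mathbf u\wedge\mathbf v)$ for all $\mathbf u,\mathbf v$. The theorem states that $\int f_1\int f_2\le\int f_3\int f_4$.

**Proof of Theorem 5.** For nonempty $C\subseteq[\![q]\!]$ let

$$\Lambda_C(\mathbf y)=\int_{\mathbf v\le\mathbf y^{(C^c)}}\lambda(\mathbf y^{(C)},\mathbf v)\,d\mathbf v,$$

with $\Lambda_{[\![q]\!]}=\lambda$. In the coordinates $\mathbf y=-\ln\mathbf z$, the measure $\mu_j$ from the proof of Lemma 1 has density $\sum_{|\tau|=j}\prod_{C\in\tau}\Lambda_C$. Hence $\pi_j(\boldsymbol\omega)$ is proportional to $(j-1)!$ times this density at $-\ln\boldsymbol\omega$.

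By Corollary 2, $p(m)>1$ if and only if the ratio

$$\frac{\prod_{C\in\tau}\Lambda_C(\mathbf y)}{\lambda(\mathbf y)\,m(e^{-\mathbf y})^{|\tau|-1}}\tag{9}$$

is essentially bounded for every partition $\tau$. This ratio is invariant under shifts along $\mathbf 1$.

*Item 1.* We may assume $m(e^{-\mathbf y})=1$, which forces $\mathbf y\ge\mathbf 0$. By Fubini's theorem, there is $\mathbf y_0\le\mathbf 0$ at which every $\Lambda_D$ is finite. For $c\notin D$, let $\Lambda_{D,c}$ be the integral $\Lambda_D$ restricted to $v_c\ge-M$. Choose $M\ge0$ so that $\Lambda_{D,c}(\mathbf y_0)\ge\Lambda_D(\mathbf y_0)/2>0$ for all $D$ and $c$.

Apply the four functions theorem on $\mathbb R^{D^c}$ to the integrands of $\Lambda_D(\mathbf y)$, $\Lambda_{D,c}(\mathbf y_0)$, $\Lambda_{D,c}(\mathbf y)$ and $\Lambda_D(\mathbf y_0)$, in this order. Its hypothesis holds because $\mathbf y_0\le\mathbf y$. We obtain $\Lambda_D(\mathbf y)\le2\Lambda_{D,c}(\mathbf y)$.

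Now let $C,D$ be disjoint and nonempty, and fix $c\in C$. Give each interval $(-\infty,y_a]$ Lebesgue measure plus a unit atom at $y_a$. For $I\subseteq[\![q]\!]$, let $F_I$ be the set of $\mathbf u\le\mathbf y$ with $u_a=y_a$ exactly for $a\in I$. Take

$$f_1=\lambda\mathbb 1_{F_C},\quad f_2=\lambda\mathbb 1_{F_D\cap\{u_c\ge-M\}},\quad f_3=\lambda\mathbb 1_{F_{C\cup D}},\quad f_4=\lambda\mathbb 1_{F_\emptyset\cap\{u_c\ge-M\}}.$$

The hypothesis holds again, since $C\cap D=\emptyset$ and $y_c\ge0$. The standard margins give $\int f_4\le e^M$. Therefore

$$\Lambda_C(\mathbf y)\Lambda_D(\mathbf y)\le2\Lambda_C(\mathbf y)\Lambda_{D,c}(\mathbf y)\le2e^M\Lambda_{C\cup D}(\mathbf y).$$

By induction, (9) is at most $(2e^M)^{|\tau|-1}$.

*Item 2.* If all off-diagonal entries of $\Theta$ are nonpositive, $\ln\lambda$ is supermodular and item 1 applies.

Suppose instead that $\Theta_{ab}>0$ for some $a\neq b$. Take $\mathbf y=x\mathbf e_a$ with $x\to\infty$, and $\tau=\{\{b\},[\![q]\!]\setminus\{b\}\}$. Then $m(e^{-\mathbf y})\le q$ and $\Lambda_{\{b\}}(\mathbf y)\ge\Lambda_{\{b\}}(\mathbf 0)>0$, whereas

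$$\frac{\Lambda_{[\![q]\!]\setminus\{b\}}(\mathbf y)}{\lambda(\mathbf y)}=\int_0^\infty\exp\big(sx\Theta_{ab}+sr_b-\tfrac12s^2\Theta_{bb}\big)\,ds\longrightarrow\infty.$$

The ratio (9) is continuous in this model, so it is not essentially bounded. □

### A.4 Proof for Section 5

**Proof of Proposition 2.** Let $G$ be the unit Fréchet distribution function. The madogram $\nu(a,b)=\frac12\mathbb E|G(X_a)-G(X_b)|$ lies in $[0,1/6]$, and $\chi=3-2/(1-2\nu)$ by [11]. This map is $9$-Lipschitz on $[0,1/6]$.

Put $u=\alpha/27$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality at level $u$ to each margin. Apply Hoeffding's inequality at level $u/2$ to each madogram computed with the true margins. With probability at least $1-2d^2e^{-2nu^2}=1-2d^{-2\gamma}$, we have $\max|\hat\nu-\nu|\le3u/2$, and hence $\max|\hat\chi-\chi|\le\alpha/2$. We work on this event.

Let $B(a,b)$ be the smallest block containing $a$ and $b$, which exists by Lemma 2. For $c\notin B(a,b)$, the function $\chi(\cdot,c)$ is constant on $B(a,b)$. By induction, step 1 never leaves $B(a,b)$. When it stops, all the relevant population differences are at most $2\alpha$, so the current set is a block by Assumption S($2\alpha$). Thus $\hat B(a,b)=B(a,b)$.

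Let $O$ be the smallest node containing $a$ and $b$, and let $O_1\ni a$ and $O_2\ni b$ be its children. If $B(a,b)=O$, no block overlaps it and $\hat O(a,b)=O$.

Otherwise, Theorem 2 shows that $L_O$ is logistic and $B(a,b)=O_1\cup O_2$. For $c$ in any other child $O_k$, the block $B(b,c)=O_2\cup O_k$ overlaps $B(a,b)$. Every block overlapping $B(a,b)$ lies in $O$, so again $\hat O(a,b)=O$. Each node other than a leaf arises from some pair in this way. □

## B Proofs of auxiliary results

**Proof of Lemma 1.** The margins of $\mu$ have no finite atoms, so each coordinate of $\mathbf Z$ is almost surely attained by a single point. Restrict $\mu^{\otimes j}/j!$ to the $j$-tuples whose minimum is finite and in which every point attains some coordinate of that minimum. Let $\mu_j$ be the image of this measure under the minimum. The multivariate Mecke formula gives

$$\mathbb P\{\mathbf Z\in d\mathbf z,\ N=j\}=e^{-m(\mathbf z)}\mu_j(d\mathbf z).$$

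Since $\mu(cA)=c\mu(A)$, we have $\mu_j(cA)=c^j\mu_j(A)$. In the coordinates $(t,\boldsymbol\omega)$, the measure $\mu_j$ is thus the product of $t^{j-1}dt$ and a finite measure in $\boldsymbol\omega$. Multiplying by $e^{-t}$ gives the claim. □

**Proof of Lemma 2.** The set $A\cap B$ is a block of $L^{(A)}$, hence of $L$.

Move $B$ to a point of $B\setminus A$. The part of the new vector indexed by $A$ is $\mathbf z^{(A\setminus B)}$, and $L$ depends on it only through $L^{(A\setminus B)}$. So $A\setminus B$ is a block, and likewise $B\setminus A$.

Moving $B$ and then $A$ to the same point of $A\cap B$ shows that $L$ depends on $\mathbf z^{(A\cup B)}$ through a single number placed at that point. Setting the other coordinates to zero identifies this number as $L^{(A\cup B)}(\mathbf z^{(A\cup B)})$. So $A\cup B$ is a block.

Let $\ell(x,y,z)$ be the stdf of representatives of $A\setminus B$, $A\cap B$ and $B\setminus A$. It remains to show that $\ell$ is logistic. Moving $B$ and $A$ gives $\ell(x,y,0)=\ell(x,0,y)=\ell(0,x,y)$. Call this function $f(x,y)$. The same moves give

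$$\ell(x,y,z)=f(f(x,y),z)=f(x,f(y,z)).$$

Put $u_1=1$ and $u_{k+1}=f(u_k,1)$. Associativity gives $f(u_k,u_l)=u_{k+l}$, and homogeneity then gives $u_{kl}=u_ku_l$. The sequence is nondecreasing. Comparing $k^r$ with neighbouring powers of $2$ and letting $r\to\infty$ yields $u_k=k^\alpha$, where $\alpha=\log_2u_2\in[0,1]$.

If $\alpha=0$, then $f(1,1)=1$ and $f$ is the maximum. Otherwise $f(k^\alpha,l^\alpha)=(k+l)^\alpha$ for all $k,l$, so $f=\|\cdot\|_{1/\alpha}$ by homogeneity and continuity. □

**Proof of Lemma 3.** (a) Fix a difference as in (2), with its vertices in $R$. Let $\tilde f$ be the multilinear interpolation of $f$ between these vertices. It takes values in $J$. For $\emptyset\ne C\subseteq I$, the derivative $\partial_C\tilde f$ is a nonnegative combination of differences of $f$ in the directions $C$, so it has sign $(-1)^{|C|-1}$. Every term of

$$\partial_I(h\circ\tilde f)=\sum_\tau h^{(|\tau|)}(\tilde f)\prod_{C\in\tau}\partial_C\tilde f$$

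therefore has sign $(-1)^{|I|-1}$, where $\tau$ runs over the partitions of $I$. Integrating over the box spanned by the vertices gives (2).

(b) A difference over a box is the sum of the differences over the cells of any grid subdividing it. If the box avoids the origin, a fine enough grid has $\max m\le(1+\delta)\min m$ on each cell. Each cell can be rescaled so that $1\le m\le1+\delta$, which multiplies the difference of $m^p$ by a positive constant. Boxes containing the origin follow by continuity.

(c) If $m^p$ is alternating and $1\le r\le p$, apply (a) with $f=m^p$ and $h(u)=u^{r/p}$, and then (b). The set is closed because (2) is preserved by pointwise limits. □
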